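\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\reff}{r_{\mathrm{eff}}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}

\title{Explicit Lattices Attaining Poltyrev's\\ Error Exponent Near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of lattices, one in each dimension $n$, is constructed by a deterministic algorithm in time polynomial in $n$.
Under maximum-likelihood decoding on the unconstrained AWGN channel, it attains the best possible error exponent at every volume-to-noise ratio in $(1,5/4]$, a range of about $0.97$ dB next to capacity.
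The proof bounds the distance spectrum of a multilevel lattice by counting the points of its dual.
A variant of the sequence disproves a conjecture of Domb and Feder on the spectra of lattices that are optimal near capacity.
The results are asymptotic, and no efficient decoder is claimed.
\end{abstract}

\section{Introduction}
On the Additive White Gaussian Noise (AWGN) channel without a power constraint, the rate of a lattice $\Lambda\subset\R^n$ is measured by its Normalized Log Density (NLD) $\delta=-\frac1n\log\det\Lambda$.
For noise variance $\sigma^2$, the capacity is $\delta^*=\frac12\log\frac{1}{2\pi e\sigma^2}$, and the distance from it is expressed by the Volume-to-Noise Ratio (VNR) $\mu=e^{2(\delta^*-\delta)}$.
Poltyrev \cite{Poltyrev} (see also \cite{IZF}) proved that for $1<\mu\le2$ the best error exponent under Maximum Likelihood (ML) decoding is
\begin{equation}
\label{eq_E}
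E(\mu)=\tfrac12\left(\mu-1-\log\mu\right).
\end{equation}
Achievability is proved by averaging over the Minkowski-Hlawka-Siegel (MHS) ensemble, or over random Construction A lattices \cite{ELZ}.
These arguments do not exhibit a lattice.

Domb and Feder \cite{DF} asked how a \emph{specific} sequence can be shown to attain \eqref{eq_E}.
They proved that Poltyrev's random-coding exponent applies to any sequence once $\delta$ is replaced by $\delta+\nu[n]$, where $\nu[n]$ measures the largest excess of the distance spectrum over the MHS average.
Thus $\nu[n]\to0$ is sufficient.
This condition, however, forces the packing density to be at least $2^{-n-o(n)}$, and we know of no polynomial-time construction of such packings.
Domb and Feder conjectured that close to capacity their bound is tight, so that an optimal sequence must satisfy
\begin{equation}
\label{eq_DF}
\lim_{n\to\infty}\frac1n\log\frac{\Ns_1}{e^{n\delta}V_n\lambda_1^n}=0 .
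\end{equation}
Here $\lambda_1$ is the minimum distance, $\Ns_1$ the kissing number, and $V_n$ the volume of the unit ball.

Structured constructions are known to reach capacity, but with weaker guarantees on the error probability.
Examples are multilevel lattices \cite{FTC} and polar lattices \cite{polar}; the proved decay for the latter is $e^{-n^c}$ with $c<1/2$.
Concatenation gives exponential decay \cite{VK}, but the classical exponents of concatenated codes \cite{Forney,BZ} lie below the random-coding exponent.
Concatenated linear codes are known to perform like random ones when the inner codes \cite{Thommesen} or the outer code \cite{BJT} are drawn at random.
On the side of minimum distance, conditions for derandomizing low-rate concatenated codes are studied in \cite{DMW}, and binary codes meeting the Gilbert-Varshamov bound were recently constructed in subexponential time \cite{subexp}.
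To our knowledge, no lattice sequence constructible in deterministic polynomial time was known to attain \eqref{eq_E} at any $\mu>1$.

We construct such a sequence $\Lambda[n]$.
It does not depend on the noise level, except through scaling, and it satisfies
\begin{equation}
\label{eq_main}
\lim_{n\to\infty}-\frac1n\log P_e(\Lambda[n])=E(\mu)
\qquad\text{for every fixed }1<\mu\le\tfrac54 .
\end{equation}
Two further results are obtained on the way.
At radii of at least $\sqrt2$ times the effective radius, the spectrum exponent of $\Lambda[n]$ is at most that of the MHS average.
Also, a small modification of $\Lambda[n]$ satisfies \eqref{eq_main} and violates \eqref{eq_DF}.
The range $5/4<\mu\le2$ is left open.

The lattice is a multilevel concatenation.
Linear squared distance requires parity checks at arbitrarily deep levels.
A direct count of the points in a ball gains nothing from the checks that lie deeper than the radius of the ball.
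It therefore exceeds the MHS average by an exponential factor, and the exponent is lost.
Duality reverses the order of the levels, so the same count is sharp for long vectors of the dual lattice.
We choose the rates of the levels so that the excess of short dual vectors is cancelled by the decay of the Fourier transform of a ball.
Poisson summation then gives a sharp bound for the lattice itself.

The ingredients have precedents.
Multilevel lattices go back to Constructions D and E \cite{BS,BCS}, and explicit asymptotically good packings to \cite{LT}.
Our rate allocation is a truncated form of that of Blokh and Zyablov \cite{BZ}.
The outer codes use the expander interleaving of \cite{AEL}, and the count by stages is modeled on multilevel list decoding \cite{GR}.
Bounding a spectrum from the dual side is a standard use of the linear programming method \cite{ABL,CE}.

Section~\ref{sec_count} proves the counting bound, and Section~\ref{sec_constr} gives the construction.
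Section~\ref{sec_spec} bounds its distance spectrum.
Section~\ref{sec_ml} converts this into an error bound for isotropic noise, and Section~\ref{sec_awgn} treats the AWGN channel.
Three technical proofs are in the appendix.

\section{A Counting Bound for Multilevel Lattices}
\label{sec_count}
Logarithms are natural, $x_+=\max(x,0)$, and $\Lambda^*$ is the dual of $\Lambda$.
The effective radius $\reff$ of $\Lambda\subset\R^n$ is defined by $V_n\reff^n=\det\Lambda$.
The \emph{energy} of $x\in\R^d$ is
\[
\En(x)=2\pi e\norm{x}^2/d .
\]
If $x$ is cut into blocks of equal dimension, then $\En(x)$ is the mean of their energies.
The ball $B_d(y)=\{x\in\R^d:\En(x)\le y\}$ has volume $\kappa_dy^{d/2}$, where
\[
\kappa_d=\frac{(d/(2e))^{d/2}}{\Gamma(d/2+1)}\sim(\pi d)^{-1/2}.
\]
Hence, for a lattice of determinant $1$, length $\reff$ corresponds to energy $1+o(1)$.

The \emph{level} of a lattice $M\subset\R^b$ is $t(M)=(\det M)^{2/b}$.
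We call $M$ \emph{$\epsilon$-regular} if
\[
|M\cap(z+B_b(y))|\le e^{\epsilon b}\max\left(1,y/t(M)\right)^{b/2}
\qquad\text{for all }z\in\R^b,\ y\ge0 .
\]
This property is invariant under scaling.
For a measurable function $u:(0,\infty)\to[0,1]$, which will describe the redundancy at each level, let
\begin{equation}
\label{eq_Phi}
\Phi_u(\omega)=\sup_Y\ \frac12\int_0^\infty\big(\Pr(Y>t)-u(t)\big)_+\frac{dt}{t},
\end{equation}
where $Y$ ranges over nonnegative random variables with $\Ex Y\le\omega$.

\begin{lem}[Multilevel Count]
\label{lem_count}
Let $t_j=t_0\gamma^j$ for $j\ge0$, with $\gamma>1$.
Let $M_0\supset\dots\supset M_J$ be $\epsilon$-regular lattices in $\R^b$ with $t(M_j)=t_j$, and let $\Lambda\subset M_0^N$ be a lattice.
Let $u_1,\dots,u_J\in[0,1]$ and $\xi\ge0$.
Suppose that, for each $1\le j\le J$ and each set $S$ of blocks, the vectors of $\Lambda\cap M_{j-1}^N$ that vanish outside $S$ lie in at most
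\begin{equation}
\label{eq_cosets}
\gamma^{\frac{bN}{2}\left[(|S|/N-u_j)_++\xi\right]}
\end{equation}
cosets of $M_j^N$.
Let $\bar u$ equal $1$ on $(0,t_0)$, $u_j$ on $[t_{j-1},t_j)$ for $1\le j\le J$, and $0$ on $[t_J,\infty)$.
Then for all $\omega\ge0$,
\[
\frac{\log|\Lambda\cap B_{bN}(\omega)|}{bN}
\le\Phi_{\bar u}(\gamma\omega)+\epsilon+\frac{\xi J\log\gamma}{2}
+\frac1b\log\left(2e+\frac{e\,\omega}{t_0\log\gamma}\right).
\]
\end{lem}
\begin{proof}
Let $x=(x_1,\dots,x_N)\in\Lambda\cap B_{bN}(\omega)$.
Label block $i$ by the least $j_i\ge0$ with $\En(x_i)\le t_{j_i}$.
Then $j_i\le1+\En(x_i)/(t_0\log\gamma)$, so the labels sum to at most $X=N(1+\omega/(t_0\log\gamma))$.
There are at most $(e(1+X/N))^N$ such label sequences, which accounts for the last term.

Fix the labels, and put $S_j=\{i:j_i\ge j\}$.
We reveal $x$ in stages $j=1,\dots,J$.
At the start of stage $j$, the class of $x$ modulo $M_{j-1}^N$ is known, as are the blocks with labels below $j-1$.
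Reveal the blocks with label $j-1$.
Each lies in a known coset of $M_{j-1}$ and has energy at most $t_{j-1}$, so it has at most $e^{\epsilon b}$ possible values.
Any two remaining candidates for $x$ now differ by a vector of $\Lambda\cap M_{j-1}^N$ that vanishes outside $S_j$.
Reveal the class of $x$ modulo $M_j^N$; the number of possibilities is at most \eqref{eq_cosets} with $S=S_j$.

After stage $J$, a block with $j_i\ge J$ has at most $e^{\epsilon b}\gamma^{(j_i-J)b/2}$ possible values, and $\sum_i(j_i-J)_+=\sum_{j>J}|S_j|$.
Set $u_j=0$ for $j>J$.
The logarithm of the number of vectors with the given labels, divided by $bN$, is thus at most
\begin{equation}
\label{eq_stage}
\epsilon+\frac{\xi J\log\gamma}{2}+\frac{\log\gamma}{2}\sum_{j\ge1}\left(\frac{|S_j|}{N}-u_j\right)_+ .
\end{equation}
Take any one of these vectors, and let $Y=\gamma\En(x_I)$ with $I$ uniform on the blocks.
Then $\Ex Y\le\gamma\omega$, and $\Pr(Y>t)\ge|S_j|/N$ for $t\le t_j$.
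So the last term of \eqref{eq_stage} is at most $\Phi_{\bar u}(\gamma\omega)$.
\end{proof}

\section{Construction of $\Lambda[n]$}
\label{sec_constr}

\subsection{The Redundancy Profile}
Let $v_*$ be the root in $(0,1)$ of
\begin{equation}
\label{eq_vstar}
v/2-\log v=2-\log4 .
\end{equation}
The left side is decreasing on $(0,1)$.
It equals $0.623\ldots$ at $0.8$ and $0.612\ldots$ at $0.815$, while the right side is $0.6137\ldots$.
Hence $0.8<v_*<0.815$.
Put $D=2/e^2$ and $\tau=2D/v_*$.
Then \eqref{eq_vstar} reads
\begin{equation}
\label{eq_norm}
\log\tau+D/\tau=0 .
\end{equation}
The profile $u$ and its dual $u^*$ are
\[
u(t)=\begin{cases}1,&t<\tau,\\ D/t,&t\ge\tau,\end{cases}
\qquad\qquad u^*(t)=1-u(1/t).
\]
We compare them with two continuous increasing functions.
The first will be our bound on the spectrum:
\begin{equation}
\label{eq_A}
A(\omega)=\begin{cases}
\frac12\log\frac54+\frac5{32}\left(\omega-\frac45\right),&0\le\omega\le\frac45,\\[2pt]
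-\frac12\log\left(1-\frac\omega4\right),&\frac45\le\omega\le2,\\[2pt]
\frac12\log\omega,&\omega\ge2 .
\end{cases}
\end{equation}
Its slope is at most $1/4$, and it is positive for $\omega\ge1/6$.
The second describes the decay of the Fourier transform of a ball:
\[
K(v)=\begin{cases}
1-\sqrt{1-v}+\log\frac{1+\sqrt{1-v}}{2},&0\le v\le1,\\[2pt]
\frac12\log(e^2v/4),&v\ge1 .
\end{cases}
\]
Its slope is at most $1/2$.

\begin{lem}[Profile Inequalities]
\label{lem_profile}
\textnormal{(a)} $\Phi_u(\omega)\le A(\omega)$ for $D\le\omega\le4/5$.
\textnormal{(b)} $\Phi_{u^*}(\omega)\le K(4\omega/e^2)$ for all $\omega\ge0$.
\end{lem}
\begin{proof}
See Appendix~\ref{app_profile}.
\end{proof}

\subsection{The Inner Lattices}
From here on $n$ is sufficiently large; in the finitely many other dimensions take $\Lambda[n]=\Z^n$.
Let $k$ be the largest power of $8$ with $k^{100}\le\log n$, and let $p$ be the least prime above $k^{400}$.
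Put
\[
m=k^{34},\qquad b=k^{36},\qquad \gamma=p^{2m/b},\qquad \tau_j=\tau\gamma^j,\qquad \theta=\sqrt{\tau/p}.
\]
Let $J$ be the least index with $\tau_J\ge k$.
Let $N$ be the least perfect square with $bN\ge n$, and put $n'=bN$.
Then
\begin{equation}
\label{eq_par}
\begin{gathered}
\log\gamma=\Theta(k^{-2}\log k),\qquad J\log\gamma=O(\log k),\qquad Jm\le b/4,\\
p\ge(\log n)^3,\qquad n'-n=O(\sqrt{bn}).
\end{gathered}
\end{equation}

Let $H$ be a matrix over $\F_p$ with $b$ columns and linearly independent rows.
Its rows are grouped into $H_0$, with $b/2$ rows, and $H_1,\dots,H_J$, with $m$ rows each.
Define
\[
L_j=\theta\,\{z\in\Z^b:\ H_iz\equiv0 \pmod p\ \text{ for }0\le i\le j\},\qquad 0\le j\le J .
\]
Then $t(L_j)=\tau_j$ and $t(L_j^*)=1/\tau_j$.
The lattice $\theta pL_j^*$ consists of the integer vectors that reduce modulo $p$ into the row space of $H_0,\dots,H_j$.

\begin{lem}[Inner Chain]
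\label{lem_inner}
There is $\epsilon=o(1)$ such that a deterministic search finds, in time $n^{o(1)}$, a matrix $H$ with the following properties.
For $0\le j\le J$, both $L_j$ and $L_j^*$ are $\epsilon$-regular, and every nonzero vector of $L_j$ has energy at least $(1-\epsilon)\tau_j$.
\end{lem}
\begin{proof}
See Appendix~\ref{app_inner}.
\end{proof}

For $\theta z\in L_0$ let $\pi_j(\theta z)=H_jz\bmod p$.
The map $(\pi_1,\dots,\pi_J)$ sends $L_0$ onto $(\F_p^m)^J$, with kernel $L_J$.
We apply $\pi_j$ to $L_0^N$ block by block.

\subsection{The Outer Codes}
For square $N$, the Margulis-Gabber-Galil graph is an explicit $8$-regular multigraph on $N$ vertices whose nontrivial eigenvalues have modulus at most $5\sqrt2$ \cite[Theorem 8.2]{HLW}.
Take its power of degree $m$, and then the bipartite double cover.
Identify the left vertices with the $N$ blocks, and the edges with the coordinates of $(\F_p^m)^N$.
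Write $d_S(w)$ for the number of edges between a right vertex $w$ and a set $S$ of blocks.
Since $(5\sqrt2/8)^{34}<8^{-2}$, the eigenvalue bound gives
\begin{equation}
\label{eq_mix}
\frac1N\sum_w\left(\frac{d_S(w)}{m}-\frac{|S|}{N}\right)^2\le\xi^2,\qquad \xi=k^{-2}.
\end{equation}

For $1\le j\le J$, put $u_j=\lceil mD/\tau_{j-1}\rceil/m$.
Let $C_j\subset(\F_p^m)^N$ consist of the words whose restriction to each right vertex lies in a fixed Reed-Solomon code of length $m$ and redundancy $mu_j$.
The local code is maximum distance separable (MDS).
By \eqref{eq_mix} and the Cauchy-Schwarz inequality, the subcode of $C_j$ supported on the blocks of $S$ has dimension
\begin{equation}
\label{eq_short}
\sum_w\big(d_S(w)-mu_j\big)_+\le mN\big[(|S|/N-u_j)_++\xi\big].
\end{equation}
Every edge meets exactly one right vertex, so $C_j$ is a direct sum of local codes.
The dual of an MDS code is MDS.
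Therefore \eqref{eq_short} also holds for $C_j^\perp$, with $1-u_j$ in place of $u_j$.

\subsection{The Lattice}
Define
\[
\Lambda'=\{x\in L_0^N:\ \pi_j(x)\in C_j\ \text{ for }1\le j\le J\}\subset\R^{n'} .
\]
For $\tau_{j-1}\le t\le\tau_j$ we have
\begin{equation}
\label{eq_round}
0\le u_j-u(t)\le1/m+\gamma-1 .
\end{equation}
Using $p^m=\gamma^{b/2}$, and then \eqref{eq_round}, \eqref{eq_par} and \eqref{eq_norm}, we obtain
\begin{equation}
\label{eq_det}
\frac2{n'}\log\det\Lambda'=\log\tau+\sum_{j=1}^Ju_j\log\gamma
=\log\tau+\int_\tau^{\tau_J}\frac{D\,dt}{t^2}+o(1)=o(1).
\end{equation}
The lattice $\Lambda'$ still has very short vectors, which can be removed at no cost in NLD.

\begin{lem}[Expurgation]
\label{lem_exp}
There is a sublattice $\Lambda''\subset\Lambda'$ of index $e^{o(n)}$ whose nonzero vectors have energy at least $D-o(1)$.
The lattice $\theta^{-1}\Lambda''\subset\Z^{n'}$ is defined by linear congruences, modulo $p$ and modulo a prime $q\le2n'$, that are computable in time polynomial in $n$.
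\end{lem}
\begin{proof}
See Appendix~\ref{app_exp}.
\end{proof}

Finally, regard $\R^n$ as the span of the first $n$ coordinates of $\R^{n'}$, and set
\[
\Lambda[n]=\theta^{-1}(\Lambda''\cap\R^n)\subset\Z^n .
\]
A basis is obtained from the congruences by a Hermite normal form computation.
The whole construction is deterministic and takes time polynomial in $n$.

\section{The Distance Spectrum of $\Lambda[n]$}
\label{sec_spec}
For a lattice $\Lambda$, let $\Ns_\Lambda(\omega)$ be the number of nonzero vectors with $\norm{\lambda}^2\le\omega\reff^2$.
This number is invariant under scaling, and its MHS average is $\omega^{n/2}$.

\begin{thm}[Spectrum Bound]
\label{thm_spec}
The lattices $\Lambda=\Lambda[n]$ satisfy $\lambda_1^2\ge(2/e^2-o(1))\reff^2$ and
\begin{equation}
\label{eq_spec}
\limsup_{n\to\infty}\frac1n\log\Ns_{\Lambda}(\omega)\le A(\omega)\qquad\text{for every fixed }\omega>0 .
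\end{equation}
In particular, for $\omega\ge2$ the exponent is at most that of the MHS average.
\end{thm}
\begin{proof}
\emph{Step 1: direct count.}
Apply Lemma~\ref{lem_count} to $\Lambda'$ and the chain $L_0\supset\dots\supset L_J$.
Hypothesis \eqref{eq_cosets} follows from \eqref{eq_short}.
By \eqref{eq_Phi} and \eqref{eq_round},
\[
\Phi_{\bar u}\le\Phi_u+\frac12\int_0^\infty(u-\bar u)_+\frac{dt}{t}\le\Phi_u+\frac{D}{2\tau_J}.
\]
The other error terms vanish by \eqref{eq_par}.
Lemma~\ref{lem_profile}(a) therefore gives
\begin{equation}
\label{eq_primal}
\limsup_{n\to\infty}\frac1{n'}\log|\Lambda'\cap B_{n'}(\omega)|\le A(\omega)
\end{equation}
for $D\le\omega<4/5$.
Steps 2 and 3 extend \eqref{eq_primal} to $\omega\ge4/5$.

\emph{Step 2: dual count.}
Since $L_J^N\subset\Lambda'$, we have $(\Lambda')^*\subset(L_J^*)^N$.
For $w\in L_j^*$ write $\theta pw\equiv\sum_{i\le j}H_i^{T}c_i\pmod p$.
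The vector $c_j\in\F_p^m$ identifies the class of $w$ modulo $L_{j-1}^*$, and
\[
\langle w,x\rangle\equiv\langle c_j,\pi_j(x)\rangle/p\pmod 1\qquad\text{for }x\in L_{j-1}.
\]
Every word of $C_j$ equals $\pi_j(x)$ for some $x\in\Lambda'\cap L_{j-1}^N$.
Hence the class modulo $(L_{j-1}^*)^N$ of any vector of $(\Lambda')^*\cap(L_j^*)^N$ lies in $C_j^\perp$.

So Lemma~\ref{lem_count} applies to $(\Lambda')^*$ and the chain $L_J^*\supset\dots\supset L_0^*$, with $\bar u=1-u_j$ on $[1/\tau_j,1/\tau_{j-1})$.
By \eqref{eq_round} and \eqref{eq_par}, $\int(u^*-\bar u)_+\,dt/t=o(1)$.
The last error term of the lemma is $O(\log k+\log(1+\omega))/b$.
Lemma~\ref{lem_profile}(b) and the bounded slope of $K$ now give
\begin{equation}
\label{eq_dual}
\frac1{n'}\log|(\Lambda')^*\cap B_{n'}(\omega)|\le K(4\omega/e^2)+(1+\omega)\,o(1),
\end{equation}
where the $o(1)$ does not depend on $\omega\ge0$.

\emph{Step 3: Poisson summation.}
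Fix $y\ge1$ and $\eta>0$.
Let $f$ be the uniform probability density on $B_{n'}(y)$, and let $g$ be the centered Gaussian density with variance $\eta/(2\pi e)$ per coordinate.
Then $h=f*f*g$ is a nonnegative Schwartz function.
Put $a=n'/2$ and $v=4y\En(w)/e^2$.
With the kernel $e^{-2\pi i\langle w,x\rangle}$, the Fourier transforms are
\[
\hat f(w)=\Gamma(a+1)\left(\frac{2}{a\sqrt v}\right)^{a}\mathsf J_a(a\sqrt v),
\qquad
\hat g(w)=e^{-n'\eta\En(w)/(2e^2)},
\]
where $\mathsf J_a$ is the Bessel function.
We use $|\mathsf J_a|\le1$ for $v\ge1$, and Kapteyn's inequality
\[
|\mathsf J_a(a\sqrt v)|\le\left(\frac{\sqrt v\,e^{\sqrt{1-v}}}{1+\sqrt{1-v}}\right)^{a}
\]
for $0<v\le1$ \cite[(10.14.1), (10.14.5)]{DLMF}.
As $\Gamma(a+1)=(a/e)^a/\kappa_{n'}$, in both cases
\[
\hat f(w)^2\le\kappa_{n'}^{-2}e^{-n'K(v)}\le\kappa_{n'}^{-2}e^{-n'K(4\En(w)/e^2)} .
\]
By \eqref{eq_dual}, the dual vectors with $(i-1)\eta<\En(w)\le i\eta$ contribute at most
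\[
\exp\left(n'\left[\eta+(1+i\eta)\,o(1)-\frac{(i-1)\eta^2}{2e^2}\right]\right)
\]
to $\sum_w\hat h(w)$.
Summing this geometric series over $i\ge1$, adding $\hat h(0)=1$, and using \eqref{eq_det}, we get
\begin{equation}
\label{eq_poisson}
\sum_{\lambda\in\Lambda'}h(\lambda)=\frac1{\det\Lambda'}\sum_{w\in(\Lambda')^*}\hat h(w)\le e^{n'(\eta+o(1))}.
\end{equation}

Next we bound $h$ from below on $B_{n'}(\omega)$.
Let $\omega'=(\sqrt\omega+\sqrt{2\eta})^2$, and suppose $\omega'<4y$.
Two balls of radius $r$ with centers at distance $d<2r$ intersect in a set that contains a cone of height $r-d/2$ over an $(n'-1)$-ball of radius $\sqrt{r^2-d^2/4}$.
Hence
\[
f*f\ge e^{-o(n)}\,y^{-n'}(y-\omega'/4)^{n'/2}\quad\text{on }B_{n'}(\omega').
\]
By Markov's inequality, $g$ has mass at least $1/2$ on $B_{n'}(2\eta)$.
So $h$ is at least half of this bound on $B_{n'}(\omega)$.
Insert this in \eqref{eq_poisson}, and let $n\to\infty$ and then $\eta\to0$.
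For every $y\ge1$ and $\omega<4y$, this yields
\[
\limsup_{n\to\infty}\frac1{n'}\log|\Lambda'\cap B_{n'}(\omega)|\le\frac12\log\frac{y^2}{y-\omega/4}.
\]
The choice $y=\max(1,\omega/2)$ proves \eqref{eq_primal} for all $\omega\ge4/5$.

\emph{Step 4: passage to $\Lambda[n]$.}
The index of $\Lambda''\cap\R^n$ in $\theta\Z^n$ is at most the index of $\Lambda''$ in $\theta\Z^{n'}$.
Therefore
\[
\det(\Lambda''\cap\R^n)\le\theta^{n-n'}\det\Lambda''=e^{o(n)},
\]
and this lattice has $\reff^2\le(1+o(1))n'/(2\pi e)$.
Its vectors with $\norm{\lambda}^2\le\omega\reff^2$ thus lie in $\Lambda''\cap B_{n'}((1+o(1))\omega)$.
Lemma~\ref{lem_exp} gives the bound on $\lambda_1$, and with it \eqref{eq_spec} for $\omega<D$.
For $\omega\ge D$, use \eqref{eq_primal} and the continuity of $A$.
\end{proof}

\section{An ML Decoding Bound for Isotropic Noise}
\label{sec_ml}
Let $P(y)$ be the probability that nearest-point decoding fails when the noise $z$ is uniform on the sphere $\norm z^2=y\reff^2$.
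Ties count as failures.
The error probability under any isotropic noise is an average of $P(y)$.
Define
\[
\Psi(y)=\tfrac12\log y+\tfrac58(1-y),\qquad \tfrac45\le y\le1 .
\]
This function decreases from $\Psi(4/5)=E(5/4)$ to $\Psi(1)=0$.
Its slope at $y=1$ is nonzero, which is what yields an exact exponent in the next section.

\begin{thm}[Conditional ML Bound]
\label{thm_ml}
Any lattice sequence that satisfies \eqref{eq_spec} has
\[
P(y)\le e^{-n\left(\Psi(\max(y,4/5))-o(1)\right)}\qquad\text{uniformly in }0<y\le1 .
\]
\end{thm}
\begin{proof}
The pairwise error probability for a vector $\lambda$ is at most $(1-\norm{\lambda}^2/(4\norm z^2))_+^{(n-1)/2}$; see \cite[Lemma 2]{DF}.
This expression increases with $y$, so it suffices to bound its sum over $\lambda\ne0$ when $4/5\le y\le1$.
We claim that
\begin{equation}
\label{eq_tangent}
A(\omega)+\tfrac12\log\left(1-\frac{\omega}{4y}\right)\le-\Psi(y)\qquad\text{for }0\le\omega<4y .
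\end{equation}
On $[0,4/5]$ the left side is concave.
Its derivative vanishes at $\omega=4y-16/5$, where its value is $-\Psi(y)$.
On $[4/5,4y)$ we have $A(\omega)\le-\frac12\log(1-\omega/4)$, with equality at $4/5$, and the ratio $(1-\omega/(4y))/(1-\omega/4)$ is nonincreasing in $\omega$.
So there the left side is at most its value at $4/5$, and \eqref{eq_tangent} follows.

Group the vectors according to $\norm{\lambda}^2/\reff^2$, using a partition of $(0,4]$ into intervals of fixed length $\eta$.
By \eqref{eq_spec}, \eqref{eq_tangent} and the slope bound on $A$, each group contributes at most $e^{-n(\Psi(y)-\eta-o(1))}$, uniformly in $y$.
The number of groups does not depend on $n$, and $\eta$ is arbitrarily small.
\end{proof}

\section{Error Exponents for the AWGN Channel}
\label{sec_awgn}

\begin{thm}[Explicit Lattices with Optimal Exponent]
\label{thm_main}
A deterministic algorithm outputs a basis of $\Lambda[n]\subset\Z^n$ in time polynomial in $n$.
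Fix $1<\mu\le5/4$, and scale $\Lambda[n]$ to have VNR $\mu$ on the AWGN channel.
Then its ML error probability is
\[
P_e(\Lambda[n])=e^{-n(E(\mu)+o(1))},
\]
and no lattice sequence of VNR $\mu$ has a larger exponent.
The same formula holds for every lattice sequence that satisfies \eqref{eq_spec}.
\end{thm}
\begin{proof}
The algorithm was given in Section~\ref{sec_constr}, and its output satisfies \eqref{eq_spec} by Theorem~\ref{thm_spec}.
At VNR $\mu$ we have $\reff^2=(\mu+o(1))n\sigma^2$.
Let $Y=\norm z^2/\reff^2$, and put
\[
I(y)=\tfrac12\left(\mu y-1-\log(\mu y)\right).
\]
Since $Y$ is a scaled chi-square variable, its density is $e^{-n(I(y)+o(1))}$ uniformly on $[4/5,1]$, and $\Pr(Y>1)=e^{-n(E(\mu)+o(1))}$.

We split $P_e=\Ex P(Y)$ into three ranges.
The range $Y>1$ contributes at most $\Pr(Y>1)$.
By Theorem~\ref{thm_ml}, the range $Y<4/5$ contributes with exponent at least $E(5/4)\ge E(\mu)$.
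In the middle range, the exponent is at least the minimum of
\[
I(y)+\Psi(y)=E(\mu)+\tfrac12(1-y)\left(\tfrac54-\mu\right)\ge E(\mu).
\]
This proves the upper bound.
Conversely, every lattice obeys the sphere bound $P_e\ge\Pr(Y>1)$ \cite{Poltyrev,IZF}, because a centered ball has the largest Gaussian measure among sets of a given volume.
\end{proof}

Condition \eqref{eq_spec} allows vectors much shorter than $\reff$.
This settles the conjecture of \cite{DF} in the negative.

\begin{cor}[Condition \eqref{eq_DF} Is Not Necessary]
There is a lattice sequence, constructible in deterministic polynomial time, that attains $E(\mu)$ for every $1<\mu\le5/4$ and for which the limit in \eqref{eq_DF} equals $\frac12\log5$.
\end{cor}
\begin{proof}
Let $r$ be the effective radius of $\Lambda[n-1]$, and take $\Lambda[n-1]\oplus c\Z$ with an integer $c=(1+o(1))r/\sqrt5$.
Its effective radius is $(1+o(1))r$.
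Since $1/5<2/e^2$, it has $\lambda_1=c$ and $\Ns_1=2$ for large $n$.
As $e^{n\delta}V_n\lambda_1^n=(\lambda_1/\reff)^n$, the limit is as stated.
For $\omega<1/5$ there are eventually no nonzero vectors to count.
For $\omega\ge1/5$ the count is $O(1+\Ns_{\Lambda[n-1]}(\omega+o(1)))$, and $A(\omega)>0$.
So \eqref{eq_spec} holds, and Theorem~\ref{thm_main} applies.
\end{proof}

The endpoint $5/4$ comes from our choice of profile, and we do not claim that it is the limit of the method.
Covering the whole range of \eqref{eq_E} would, however, require much denser explicit packings.
A single vector of squared length $\omega\reff^2$ limits the exponent to $\omega\mu/8$.
Attaining $E(2)$ therefore needs $\lambda_1^2\ge(2-2\log2-o(1))\reff^2\approx0.61\,\reff^2$, whereas Theorem~\ref{thm_spec} guarantees about $0.27\,\reff^2$.

\appendices

\section{Proof of Lemma \ref{lem_profile}}
\label{app_profile}
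\emph{Part (a).}
Let $\Ex Y\le\omega$ and $s(t)=\Pr(Y>t)$.
If $s\le u$ everywhere, the integral in \eqref{eq_Phi} is $0<A(\omega)$.
Otherwise let $t_1=\inf\{t:s(t)>u(t)\}\ge\tau$ and $\alpha=s(t_1)$.
By right continuity, $\alpha t_1\ge D$.
For $t\ge t_1$ we have $s(t)\le\alpha$, so
\[
\frac{(s(t)-D/t)_+}{t}\le\frac{s(t)}{t}\left(1-\frac{D}{\alpha t}\right)\le\frac{\alpha\,s(t)}{4D}.
\]
Also $0\le\int_{t_1}^\infty s(t)\,dt\le\omega-\alpha t_1$.
The expression in \eqref{eq_Phi} is therefore at most $\alpha(\omega-\alpha t_1)/(8D)$.

This bound and $A$ are both affine in $\omega$ on $[\alpha t_1,4/5]$, so it suffices to compare them at the endpoints.
At the left endpoint the bound is $0$ and $A$ is positive.
At the right endpoint,
\[
\frac{\alpha(4/5-\alpha t_1)}{8D}\le\frac{(4/5)^2}{32D\tau}=\frac{e^4v_*}{400}<0.1113<\frac12\log\frac54 .
\]

\emph{Part (b).}
We have $2K'(v)=1/(1+\sqrt{1-v})$ on $[0,1]$ and $2K'(v)=1/v$ on $[1,\infty)$.
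Together with \eqref{eq_vstar}, this gives
\begin{equation}
\label{eq_Klow}
2K(v)\ge\frac v2\quad(0\le v\le1),\qquad
2K(v)\ge\log\frac{e^2v}{4}=\frac{v_*}{2}+\log\frac{v}{v_*}\quad(v>0).
\end{equation}
Multiply $Y$ and $t$ in \eqref{eq_Phi} by $4/e^2=2D$.
Then $1-u^*$ becomes $t/2$ for $t\le v_*$, and $1$ for $t>v_*$.
Write $G(t)=\Pr(Y\le t)$ and $v=\Ex Y$ for the rescaled variable.
Since $K$ is increasing, it suffices to prove $F\le2K(v)$, where
\[
F=\int_0^{v_*}\left(\frac12-\frac{G(t)}{t}\right)_+dt+\Ex\left(\log\frac{Y}{v_*}\right)_+ .
\]
The integrand is at most $(1/2-G(t)/v_*)_+$.
Put $\beta=G(v_*)$ and $\alpha=1-\beta$.

Suppose first that $\beta\le v_*/2$.
Then $1/2-G(t)/v_*\ge0$ on $[0,v_*]$.
Let $\psi$ be the concave function equal to $x-1$ for $x\le1$ and to $\log x$ for $x\ge1$.
By Jensen's inequality,
\[
F\le v_*/2+\Ex\,\psi(Y/v_*)\le v_*/2+\psi(v/v_*).
\]
The right side is at most $v/2$ if $v\le v_*$, and equals $v_*/2+\log(v/v_*)$ otherwise.
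In either case \eqref{eq_Klow} finishes the proof.

Now suppose that $\beta>v_*/2$.
Then the integrand is at most $(1-G(t)/\beta)/2$.
Let $y_1=\Ex[Y\mid Y\le v_*]$ and $y_2=\Ex[Y\mid Y>v_*]$, so that $v=\beta y_1+\alpha y_2$.
(Terms with $y_2$ are omitted if $\alpha=0$.)
Integration and Jensen's inequality give
\[
F\le y_1/2+\alpha\log(y_2/v_*).
\]
For any $w\ge2\beta$, the inequalities $\log y_2\le\log w+y_2/w-1$ and $y_1\le v_*$ then yield
\[
F\le T_w(v):=\frac vw+\left(\frac12-\frac\beta w\right)v_*+\alpha\left(\log\frac{w}{v_*}-1\right).
\]
By $1-1/x\le\log x$ and \eqref{eq_Klow},
\begin{equation}
\label{eq_Tw}
T_w(w)=\frac{v_*}{2}+\beta\left(1-\frac{v_*}{w}\right)+\alpha\log\frac{w}{v_*}\le2K(w).
\end{equation}
If $v\ge2\beta$, the choice $w=v$ proves the claim.

It remains to show that $2K-T_{2\beta}\ge0$ on $[0,2\beta]$.
The derivative of this function is $2K'-1/(2\beta)$.
If $\beta\le1/2$, the derivative is nonpositive, and \eqref{eq_Tw} with $w=2\beta$ suffices.
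If $\beta>1/2$, the minimum on $[0,2\beta]$ is attained where $1+\sqrt{1-v}=2\beta$, that is, at $v=4\alpha\beta$.
The minimum value is
\[
(1-\beta)\left(3+\log\frac{v_*}{2}\right)+(1+\beta)\log\beta .
\]
This is concave in $\beta$ on $[1/2,1]$ and vanishes at $\beta=1$.
At $\beta=1/2$ it equals $\frac12\log(e^3v_*/16)$, which is positive because $0.8\,e^3>16$.
Hence it is nonnegative. \qed

\section{Proof of Lemma \ref{lem_inner}}
\label{app_inner}
We use the linear independence argument of Zyablov and Pinsker \cite{ZP}.
Up to scaling, each of the $2J+2\le b$ lattices has the form $M=\{z\in\Z^b:z\bmod p\in C\}$.
Here $C\subset\F_p^b$ has codimension $c\in[b/4,3b/4]$, and $\det M=p^c$.

Put $r=2\sqrt b$.
Let $\rho$ be the largest integer for which the set $B$ of integer vectors of norm at most $\rho$ has $|B|\le p^{c-r}$.
The number of integer vectors of norm at most $R\ge\sqrt b/2$ lies between $V_b(R-\sqrt b/2)^b$ and $V_b(R+\sqrt b/2)^b$.
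Since $r\log p=o(b)$ and $p^{c/b}\to\infty$, we get
\begin{equation}
\label{eq_rho}
\rho=(1+o(1))\,p^{c/b}\sqrt{b/(2\pi e)},
\end{equation}
uniformly in $c$.
In particular $\sqrt b=o(\rho)$ and $2\rho<p$.
So the points of any integer translate of $B$ are distinct modulo $p$.

Call $M$ \emph{good} if $M\cap B=\{0\}$ and every integer translate of $B$ contains at most $p^r$ points of $M$.
If $H$ is uniform among matrices with independent rows, then $C$ is a uniform subspace of codimension $c$.
It contains $i$ given independent vectors with probability at most $p^{-ci}$.
So the first requirement fails with probability at most $|B|p^{-c}\le p^{-r}$.
If the second fails, then one of the $p^b$ translates of $B$ modulo $p$ contains $r$ independent vectors of $C$.
This has probability at most
\[
p^b|B|^rp^{-cr}\le p^{b-r^2}=p^{-3b}.
\]
By the union bound, some $H$ makes all the lattices good.
Exhaustive search finds one in time $p^{O(b^2)}=\exp(O(k^{72}\log k))=n^{o(1)}$.

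Let $M$ be good.
By \eqref{eq_rho}, its nonzero vectors have energy at least $(1-o(1))t(M)$.
Any ball of radius $\rho'=\rho-\sqrt b/2$ lies in a ball of radius $\rho$ with integer center, so it holds at most $p^r$ points of $M$.
Rogers \cite{Rogers} proved that a ball of radius $R>\rho'$ in $\R^b$, $b\ge9$, can be covered by $O(b^{5/2})(R/\rho')^b$ balls of radius $\rho'$, with an absolute implied constant.
Length $\rho'$ corresponds to energy $(1+o(1))t(M)$, and $b^{5/2}p^r=e^{o(b)}$.
Hence $M$ is $o(1)$-regular. \qed

\section{Proof of Lemma \ref{lem_exp}}
\label{app_exp}
For $\ell\in\{mN,n'\}$ we need a linear code $\mathcal A_\ell\subset\F_p^\ell$ with distance at least $\ell/k$ and redundancy $O(\ell/\sqrt k)$.
Let $c=\lceil2\log n/\log p\rceil$ and $c'=c-\lceil2c/\sqrt k\rceil$.
Then $k\le c\le p$ and $2n\le p^{c'}\le pn^2$, so $\F_{p^{c'}}$ can be built by exhaustive search in polynomial time.
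Take a Reed-Solomon code over this field, of length $\ell'=\lfloor\ell/c\rfloor$ and redundancy $\lceil2\ell'/\sqrt k\rceil$.
Concatenate it with a $[c,c']$ Reed-Solomon code over $\F_p$, and pad with zeros.
The resulting code has distance at least $4c\ell'/k\ge\ell/k$ and the required redundancy.

Choose a prime $q\in[n',2n']$, and let $\mathcal B$ be a Reed-Solomon code over $\F_q$ of length $n'$ and redundancy $\lceil n'/p\rceil$.
Let $\Lambda''$ consist of the $x\in\Lambda'$ such that
\[
\pi_j(x)\in\mathcal A_{mN}\ \ (1\le j\le J),\qquad
\theta^{-1}x\bmod p\in\mathcal A_{n'},\qquad
\theta^{-1}x\bmod q\in\mathcal B .
\]
These conditions, like those defining $\Lambda'$, are linear congruences on $\theta^{-1}x$.
By \eqref{eq_par}, the logarithm of the index is
\[
O\left(\frac{(JmN+n')\log p}{\sqrt k}+\frac{n'\log n}{p}\right)=o(n).
\]
Let $x\in\Lambda''$ be nonzero.
There are three cases.

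First, suppose that some $\pi_j(x)$ is nonzero, and take the least such $j$.
Then $x\in L_{j-1}^N$.
Let $S$ be the set of nonzero blocks of $x$.
The word $\pi_j(x)$ has weight at least $mN/k$, so at least $N/k$ right vertices $w$ see a nonzero local codeword.
Each of them has $d_S(w)>mu_j$.
Now \eqref{eq_mix} forces $|S|/N\ge u_j-\xi\sqrt k$.
By Lemma~\ref{lem_inner} and $\tau_{j-1}<k$,
\[
\En(x)\ge(1-\epsilon)\,\tau_{j-1}\left(u_j-k^{-3/2}\right)\ge(1-\epsilon)\left(D-k^{-1/2}\right).
\]

Second, suppose that $x\in L_J^N$ and $\theta^{-1}x\not\equiv0\pmod p$.
Then at least $N/k$ blocks are nonzero, so $\En(x)\ge(1-\epsilon)\tau_J/k\ge1-\epsilon$.

Third, suppose that $x=\theta pz$ with $z\in\Z^{n'}$.
If $z\not\equiv0\pmod q$, then $z$ has more than $n'/p$ nonzero coordinates, since $q\ne p$.
Otherwise $\norm z\ge q$.
Either way $\norm x^2\ge\theta^2p\,n'=\tau n'$, so $\En(x)\ge2\pi e\tau>1$. \qed

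\end{document}
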